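# A SHORT PROOF OF FLEMING'S SEPARATION THEOREM FOR BOUNDED GENERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Markov process on a compact metric space is controlled on the basis of observations in additive white noise. Fleming associated with this problem a "separated" problem with measure-valued states. He proved that the two problems have the same value when the generator is bounded and depends affinely on a control in a compact convex set. We give a short proof of this theorem under the same hypotheses. It consists of changes of measure, one Gronwall estimate, and a quantile construction which removes the extra randomness from a control with finitely many possible paths. It needs no dynamic programming, no weak convergence, and no uniqueness theorem for the filter equation. For completeness we also show, by the usual compactness argument, that the separated problem has a minimum. That part requires affine dependence but not boundedness.

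## 1. Introduction.

Consider a signal $x_t$, $0\le t\le T$, whose generator depends on a control $u_t$. The controller sees only the past of

$$y_t=\int_0^t h(x_s)\,ds+w_t, \tag{1.1}$$

where $w$ is a Brownian motion, and wishes to make $E\Phi(x_T)$ small. Call the infimum $\alpha$. In the separated problem of Fleming [7], the state is a probability measure $\pi_t$ which obeys the filter equation, and the cost is $E\int\Phi\,d\pi_T$. Call this infimum $\alpha_s$. Both problems are formulated in §§2–3.

Filtering theory gives $\alpha_s\le\alpha$ at once. The main theorem of [7], Theorem 3 there, asserts equality when the generator is bounded and affine in the control. The reverse inequality presents two difficulties. A solution of the separated problem comes with no signal of which it is the filter. Also, its control may use randomness which is not contained in any observation process.

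Our proof occupies §§5–8, and the result is Theorem 2. In §5 a change of measure makes the equation for $\pi$ linear. In §6 we solve the linear equation explicitly for controls having finitely many possible paths. In §7 we order these paths lexicographically. Every conditional quantile of such a control, given the *whole* observation path, turns out to be nonanticipating, and one of the quantiles costs no more than the control itself. A Gronwall estimate in §8 passes to arbitrary controls. Section 4 gives a standard proof of Fleming's existence theorem, and is not used in §§5–8.

The proof in [7] rests on existence and uniqueness in law for the filter equation, taken from Kunita [13] and Szpirglas [16]. It obtains continuous dependence on the data by tightness and Skorokhod's theorem. It then runs a dynamic programming induction on the space of measures for each of the two problems. Finally, it uses successive approximations and a doubly indexed series of estimates. Here the finite construction of §7 replaces the dynamic programming and the continuity theory behind it. Formula (6.1) replaces the existence arguments, and the single estimate (8.1) serves for both uniqueness and stability.

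The individual devices have earlier sources. The linear equation is Zakai's [17], and (6.1) is the formula of Kallianpur and Striebel [10]. Linearizing an arbitrary solution of the filter equation is a known step in uniqueness proofs; see [16] and Kurtz–Ocone [14]. Mean-square estimates uniform in the test function go back to [13], [16]. Lemma 4 is a form of Kuhn's principle [12] that a randomized strategy is a mixture of pure ones. Its proof uses the nested intervals familiar from arithmetic coding, and imitates the quantile representation of randomized stopping times. For general density and extreme-point results on such randomizations, see Beiglböck–Lacker [2].

Fleming credits Bismut [3] with an earlier result for finite state spaces. The closest precedent for our approach is the work of Fleming and Pardoux [8] on diffusions. They use the reference measure, weak convergence of control laws, and piecewise constant controls to compare "wide-sense" with observation-based controls. See also Haussmann [9] and El Karoui–Nguyen–Jeanblanc-Picqué [5]. Recently Confortola and Fuhrman [4] proved an equivalence for finite state spaces, with controls adapted to the observations in both problems, so that the second difficulty does not arise. Bayraktar, Ekren, He and Zhang [1] remove extra randomness by freezing independent noises which are given as part of their model.

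Like [7], we prove $\alpha=\alpha_s$ only for bounded generators, and we do not show that $\alpha$ is attained.

## 2. The Partially Observed Problem.

Let $\Sigma$ be a compact metric space and $U\subset\mathbb R^\mu$ a nonempty compact convex set. Fix $h\in C(\Sigma;\mathbb R^\nu)$, $\Phi\in C(\Sigma)$, and a probability measure $\pi_0$ on $\Sigma$. We write $\|\cdot\|$ for the supremum norm and $\pi(g)=\int g\,d\pi$.

For each $u\in U$, let $L^u$ be the generator of a Markov–Feller semigroup on $C(\Sigma)$. We assume throughout that the domains contain a common dense set $\mathcal D$, on which

$$L^u=L_0+\sum_{i=1}^{\mu}u^iL_i \tag{2.1}$$

for some linear operators $L_0,\dots,L_\mu$ with values in $C(\Sigma)$. Controls are $U$-valued and progressively measurable. Filtrations may be augmented in the usual way for the purposes of stochastic calculus.

**Admissible systems (P.O.).** On a probability space with filtration $\{\mathcal F_t\}$, let $w$ be a $\nu$-dimensional $\{\mathcal F_t\}$-Brownian motion. Let $x$ be an adapted $\Sigma$-valued process, right continuous with left limits, such that $x_0$ has law $\pi_0$. Define $y$ by (1.1), and let $\mathcal Y_t=\sigma(y_s:s\le t)$. For a control $u$ put

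$$m^g_t=g(x_t)-g(x_0)-\int_0^tL^{u_s}g(x_s)\,ds. \tag{2.2}$$

**Definition.** The system $(x,u,w)$ is *admissible (P.O.)* if $u$ is $\{\mathcal Y_t\}$-adapted and, for every $g\in\mathcal D$, both $m^g$ and $m^gw$ are $\{\mathcal F_t\}$-martingales.

Let $\alpha$ be the infimum of $E\Phi(x_T)$ over these systems. An example is given by a constant control, its Feller process, and an independent $w$.

## 3. The Separated Problem.

Let $\mathcal M$ be the compact metrizable space of probability measures on $\Sigma$. On a probability space $(\Omega,\mathcal G_T,P)$ with filtration $\{\mathcal G_t\}$, let $u$ be a control and $b$ a $\nu$-dimensional $\{\mathcal G_t\}$-Brownian motion. Let $\pi$ be a progressively measurable $\mathcal M$-valued process starting at $\pi_0$. Put

$$c^g_t=\pi_t(gh)-\pi_t(g)\pi_t(h).$$

**Definition.** The system $(\pi,u,b)$ is *admissible (S)* if, for every $g\in\mathcal D$,

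$$\pi_t(g)=\pi_0(g)+\int_0^t\pi_s(L^{u_s}g)\,ds+\int_0^tc^g_s\cdot db_s. \tag{3.1}$$

Let $\alpha_s$ be the infimum of $E\pi_T(\Phi)$ over these systems. By applying (3.1) to a countable dense set of functions $g$, we may take $\pi$ to have continuous paths.

We quote one result from filtering theory, the classical filter equation [15, Theorems 7.12 and 8.1]. *If $(x,u,w)$ is admissible (P.O.), then a version $\pi_t$ of the conditional law of $x_t$ given $\mathcal Y_t$ satisfies (3.1), where $b_t=y_t-\int_0^t\pi_s(h)\,ds$ is a $\{\mathcal Y_t\}$-Brownian motion.* Since $E\pi_T(\Phi)=E\Phi(x_T)$, it follows that

$$\alpha_s\le\alpha. \tag{3.2}$$

The quoted result plays no part in the proof of the reverse inequality.

## 4. Existence of a Minimum (Separated Problem).

In this section the operators $L_i$ may be unbounded.

**Theorem 1** ([7, Theorem 1]). *Under (2.1), some admissible system (S) has $E\pi_T(\Phi)=\alpha_s$.*

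**Proof.** Represent a control by $r_t=\int_0^tu_s\,ds$. Since $U$ is compact and convex, these paths form the compact set $\mathcal V\subset C([0,T];\mathbb R^\mu)$ of paths starting at $0$ whose difference quotients lie in $U$. We recover a progressively measurable control as $u_t=\lim_n n(r_t-r_{t-1/n})$, using a fixed point of $U$ where this is undefined. Let $P_n$ be the laws of $(\pi,r,b)$ along a minimizing sequence. They are measures on

$$\Gamma=C([0,T];\mathcal M)\times\mathcal V\times C([0,T];\mathbb R^\nu).$$

For $g\in\mathcal D$, the integrands in (3.1) are bounded uniformly in $n$. Hence $E_n|\pi_t(g)-\pi_s(g)|^4\le K_g|t-s|^2$. A dense sequence of such $g$ embeds $C([0,T];\mathcal M)$ as a closed subset of $C([0,T])^{\mathbb N}$. By Kolmogorov's criterion the $P_n$ are tight. Let $P$ be the weak limit of a subsequence. Its cost is $\alpha_s$.

Fix $g\in\mathcal D$ and set $N_t=\pi_t(g)-\pi_0(g)-\int_0^t\pi_s(L^{u_s}g)\,ds$. Convergence in $\mathcal V$ implies weak convergence of the controls in $L^2[0,T]$, so (2.1) shows that $N_t$ is continuous on $\Gamma$. For $\xi\in\mathbb R$ and $\eta\in\mathbb R^\nu$, the processes

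$$\xi N_t+\eta\cdot b_t,\qquad(\xi N_t+\eta\cdot b_t)^2-\int_0^t|\xi c^g_s+\eta|^2ds$$

are $P_n$-martingales for the canonical filtration. They are continuous on $\Gamma$ and bounded by $K(1+|b_t|^2)$, hence integrable uniformly in $n$. Testing their increments against bounded continuous functions of the past shows that they are $P$-martingales.

Under $P$, therefore, $b$ is a Brownian motion by Lévy's theorem, and

$$\langle N\rangle_t=\int_0^t|c^g_s|^2ds,\qquad\langle N,b\rangle_t=\int_0^tc^g_s\,ds.$$

Thus $N-\int c^g\cdot db$ has zero quadratic variation, which gives (3.1). ∎

## 5. The Linear Equation.

**From now on $L_0,\dots,L_\mu$ are bounded operators on $C(\Sigma)$.** Since generators are closed, (2.1) holds on all of $C(\Sigma)$. So does (3.1), by uniform approximation of $g$.

Fix an admissible system (S) $(\pi,u,b)$. Our aim is to show that $\alpha\le E\pi_T(\Phi)$. Define

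$$y_t=b_t+\int_0^t\pi_s(h)\,ds,\qquad Z_t=\exp\Big(\int_0^t\pi_s(h)\cdot dy_s-\frac12\int_0^t|\pi_s(h)|^2ds\Big),$$

and again write $\mathcal Y_t=\sigma(y_s:s\le t)$. Since $h$ is bounded, Girsanov's theorem shows that $dQ=Z_T^{-1}dP$ is a probability measure under which $y$ is a $\{\mathcal G_t\}$-Brownian motion. Moreover, $E_QZ_t^2\le\kappa$, where $\kappa=\exp(\|h\|^2T)$.

**Lemma 1.** *The measures $\rho_t=Z_t\pi_t$ satisfy $E_Q\rho_T(\Phi)=E\pi_T(\Phi)$ and, for $g\in C(\Sigma)$,*

$$\rho_t(g)=\pi_0(g)+\int_0^t\rho_s(L^{u_s}g)\,ds+\int_0^t\rho_s(gh)\cdot dy_s. \tag{5.1}$$

**Proof.** The first assertion follows from the definition of $Q$. For the second, apply the product rule to

$$dZ=Z\pi(h)\cdot dy,\qquad d\pi(g)=\pi(L^ug)\,dt+c^g\cdot\big(dy-\pi(h)\,dt\big).$$

The covariation $Zc^g\cdot\pi(h)\,dt$ cancels the last drift term. The coefficient of $dy$ is $Z\big(c^g+\pi(g)\pi(h)\big)=\rho(gh)$. ∎

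## 6. Step Controls.

Take a finite set $S\subset U$ and a finite partition of $[0,T]$ into intervals $[t_k,t_{k+1})$, the last one closed. Let $A$ be the finite set of functions $a:[0,T]\to S$ which are constant on each interval.

**Definition.** A *step control* is a $\{\mathcal G_t\}$-adapted process $v$ whose paths lie in some such set $A$. It is *observable* if it is $\{\mathcal Y_t\}$-adapted.

We recall why a bounded generator gives a jump process. Take $\lambda>\sup_{u\in U}\|L^u\|$, and let $L$ be one of the $L^u$. For $g\ge0$ and $z\in\Sigma$, put $f=\min(g,g(z))$. The function $g-f$ is nonnegative and vanishes at $z$, so

$$Lg(z)\ge Lf(z)\ge-\lambda g(z).$$

Thus $I+L/\lambda$ is a Markov transition operator. The process with generator $L$ moves according to this operator at the times of a Poisson process of rate $\lambda$ [6, §4.2].

Let $X$ be the set of right continuous, piecewise constant paths $x:[0,T]\to\Sigma$ with finitely many jumps, and let $\{\mathcal X_t\}$ be its coordinate filtration. For $a\in A$, let $P^a$ be the law on $X$ of the Markov process with initial law $\pi_0$ and generator $L^{a_t}$ at time $t$. Then:

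(a) Under $P^a$, the process $m^g$ of (2.2), with control $a$, is a bounded martingale of finite variation for every $g\in C(\Sigma)$.

(b) The restriction of $P^a$ to $\mathcal X_t$ depends only on the restriction $a[t]$ of $a$ to $[0,t]$.

For $(\omega,x)\in\Omega\times X$ put

$$\Lambda_t=\exp\Big(\int_0^th(x_s)\cdot dy_s-\frac12\int_0^t|h(x_s)|^2ds\Big).$$

The first integral is a finite sum of increments, so $\Lambda$ is defined path by path. If $x$ has $J$ jumps, then $\sup_t\Lambda_t\le\exp\big(2(J+1)\|h\|\max_t|y_t|\big)$. Since $J$ is dominated by a Poisson variable, this bound has all moments under $P^a$ for each fixed $\omega$. Hence

$$\sigma^a_t(g)=\int_Xg(x_t)\Lambda_t\,P^a(dx) \tag{6.1}$$

defines finite measures $\sigma_t^a$, and $\sigma^a_t(g)$ is $\mathcal Y_t$-measurable and right continuous in $t$. For a step control $v$, define $\sigma^v$ by substituting $a=v(\omega)$. By (b), it is $\{\mathcal G_t\}$-adapted.

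**Lemma 2.** *For every step control $v$, equation (5.1) holds with $(\sigma^v,v)$ in place of $(\rho,u)$. Also $E_Q\,\sigma^v_t(1)^2\le\kappa$.*

**Proof.** On $\Omega\times X$ let

$$R(d\omega,dx)=Q(d\omega)P^{v(\omega)}(dx),\qquad\mathcal F_t=\mathcal G_t\otimes\mathcal X_t.$$

Write $\bar H=\int H\,P^v(dx)=E_R[H\mid\mathcal G_T]$. If $H$ is bounded and $\mathcal F_s$-measurable, then $\bar H$ is $\mathcal G_s$-measurable by (b). So for any bounded measurable function $F$ of the increments of $y$ after time $s$,

$$E_R[HF]=E_Q[\bar HF]=E_RH\;E_QF.$$

Thus $y$ is an $\{\mathcal F_t\}$-Brownian motion under $R$. Consequently $d\Lambda=\Lambda h(x)\cdot dy$ and $E_R\Lambda_t^2\le\kappa$. Jensen's inequality gives the stated bound.

Let $m^g$ be formed with the control $v$. Since $g(x_t)$ has finite variation and $\Lambda$ is continuous, the product rule gives

$$g(x_t)\Lambda_t=g(x_0)+\int_0^t\Lambda_sL^{v_s}g(x_s)\,ds+\int_0^t\Lambda_s(gh)(x_s)\cdot dy_s+\int_0^t\Lambda_s\,dm^g_s.$$

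Integrate this against $P^v(dx)$. For fixed $\omega$, the last term is a $P^{v(\omega)}$-martingale, by (a) and the bound on $\sup_t\Lambda_t$. It therefore contributes zero. For the $dy$ term use

$$E_R\Big[\int_0^tH_s\cdot dy_s\,\Big|\,\mathcal G_T\Big]=\int_0^t\bar H_s\cdot dy_s.$$

This identity is immediate for elementary adapted $H$. It extends to square-integrable progressive $H$ by the Itô isometry and Jensen's inequality. The result is (5.1) for $(\sigma^v,v)$. ∎

## 7. Observable Step Controls (P.O.).

**Lemma 3.** *If $v$ is an observable step control, then $\alpha\le E_Q\sigma^v_T(\Phi)$.*

**Proof.** Keep the notation of the last proof and put $d\widehat P=\Lambda_T\,dR$. By Girsanov's theorem, $w_t=y_t-\int_0^th(x_s)\,ds$ is an $\{\mathcal F_t\}$-Brownian motion under $\widehat P$. Since $\Lambda$ is a martingale starting at $1$, the law of $x_0$ is still $\pi_0$.

By (a), $m^g$ is an $R$-martingale for $\{\mathcal G_T\otimes\mathcal X_t\}$. Being $\{\mathcal F_t\}$-adapted, it is also one for $\{\mathcal F_t\}$. A bounded martingale of finite variation has zero covariation with any continuous square-integrable martingale, so their product is a martingale. Applied to $\Lambda$ under $R$, this shows that $m^g$ is a $\widehat P$-martingale. Applied to $w$ under $\widehat P$, it shows that $m^gw$ is one too.

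Thus $(x,v,w)$ is admissible (P.O.). Its cost is $E_R[\Phi(x_T)\Lambda_T]=E_Q\sigma^v_T(\Phi)$. ∎

The next lemma shows that information beyond the observations is of no use to a step control.

**Lemma 4.** *For every step control $v$ there is an observable step control $v'$ with*

$$E_Q\sigma^{v'}_T(\Phi)\le E_Q\sigma^v_T(\Phi).$$

**Proof.** Order $S$ in any way. Order $A$ lexicographically, comparing two paths at the first time they differ, and order the restrictions $a[t]$ likewise. Choose nonnegative versions of $p_a=Q(v=a\mid\mathcal Y_T)$ with sum $1$. For $0\le\theta<1$ define

$$v^\theta=a\quad\text{when}\quad\sum_{a'<a}p_{a'}\le\theta<\sum_{a'\le a}p_{a'}.$$

The paths with a given restriction to $[0,t]$ are consecutive in $A$. Hence, up to a null set, $v^\theta[t]=a[t]$ exactly when

$$Q\big(v[t]<a[t]\,\big|\,\mathcal Y_T\big)\le\theta<Q\big(v[t]\le a[t]\,\big|\,\mathcal Y_T\big).$$

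The two events being conditioned belong to $\mathcal G_t$, and the increments of $y$ after time $t$ are independent of $\mathcal G_t$. So $\mathcal Y_T$ may be replaced by $\mathcal Y_t$ on both sides. For each $\theta$, therefore, $v^\theta$ is observable once its finitely many values $v^\theta_{t_k}$ are changed on a null set.

The variables $\sigma^a_T(\Phi)$ are $\mathcal Y_T$-measurable, and they are integrable by Lemma 2. The set of $\theta$ with $v^\theta=a$ has length $p_a$. Hence

$$\int_0^1E_Q\sigma^{v^\theta}_T(\Phi)\,d\theta=\sum_{a\in A}E_Q\big[p_a\,\sigma^a_T(\Phi)\big]=E_Q\sigma^v_T(\Phi).$$

Take $v'=v^\theta$ for a $\theta$ at which the integrand does not exceed its average. ∎

## 8. Equality of $\alpha$ and $\alpha_s$.

**Theorem 2** ([7, Theorem 3]). *In the setting of §§2–3, suppose that the operators $L_0,\dots,L_\mu$ in (2.1) are bounded on $C(\Sigma)$. Then $\alpha=\alpha_s$.*

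**Proof.** Let $(\pi,u,b)$ be admissible (S), with $Q$, $Z$, $\rho$ as in §5. For a step control $v$ put

$$\delta_t=\rho_t-\sigma^v_t,\qquad\beta(t)=\sup_{\|g\|\le1}E_Q\,\delta_t(g)^2.$$

Then $\beta\le4\kappa$. Also $\beta$ is measurable, since a countable dense set of $g$ gives the same supremum. By Lemmas 1 and 2,

$$\begin{aligned}\delta_t(g)={}&\int_0^t\Big[\delta_s(L_0g)+\sum_{i=1}^\mu v^i_s\,\delta_s(L_ig)\Big]ds+\int_0^t\delta_s(gh)\cdot dy_s\\&+\int_0^tZ_s\sum_{i=1}^\mu(u^i_s-v^i_s)\,\pi_s(L_ig)\,ds.\end{aligned}$$

For nonrandom $f\in C(\Sigma)$ we have $E_Q\delta_s(f)^2\le\|f\|^2\beta(s)$. Apply this to the functions $L_ig$ and to the components of $gh$. Since $U$ is bounded, the Cauchy–Schwarz inequality and the Itô isometry give

$$\beta(t)\le K\int_0^t\beta(s)\,ds+K\,E_Q\int_0^TZ_s^2|u_s-v_s|^2ds,$$

where $K$ does not depend on $v$, its partition, or its set of values. By Gronwall's inequality,

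$$\beta(T)\le Ke^{KT}E_Q\int_0^TZ_s^2|u_s-v_s|^2ds. \tag{8.1}$$

As in the construction of the Itô integral, there are elementary adapted processes $e^n$, constant on the intervals $[t_k,t_{k+1})$ of deterministic partitions, with $e^n\to u$ in $L^2(dt\times dQ)$ [11, Lemma 3.2.4]. Round $e^n$ to the nearest point of a finite $1/n$-net in $U$, breaking ties in a fixed order. This gives step controls $v^n$ with

$$|u-v^n|\le2|u-e^n|+1/n.$$

For $v=v^n$, the right side of (8.1) tends to $0$ by dominated convergence, because $U$ is bounded and $E_QZ_s^2\le\kappa$. Lemmas 3 and 4, followed by (8.1) and Lemma 1, now give

$$\alpha\le E_Q\sigma^{v^n}_T(\Phi)\longrightarrow E_Q\rho_T(\Phi)=E\pi_T(\Phi).$$

The system $(\pi,u,b)$ was arbitrary, so $\alpha\le\alpha_s$. Together with (3.2), this gives $\alpha=\alpha_s$. ∎
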